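# Exact rate of asymptotic regularity for convex combinations of resolvents of accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $S=\sum_{i=1}^N a_iJ^{A_i}$ be a convex combination of resolvents of accretive operators, each resolvent mapping a convex subset of an arbitrary Banach space into itself. We show that every bounded orbit of $S$ is asymptotically regular, although $S$ need not be a resolvent. If the operators have a common zero $p$, then $\|S^{n+1}x-S^nx\|\le 2\rho_n\|x-p\|$, where $\rho_n$ depends only on the weights and $\rho_n\sim(\pi n\sum a_i^2)^{-1/2}$. For each choice of weights, one example in $\ell_\infty$ gives equality for all $n$. We also determine which finite convex combinations of products of resolvents have only asymptotically regular bounded orbits in every Banach space. All the others can have nonconstant periodic orbits in finite dimension. As an application, in reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm, the Meir-Keeler viscosity method for common zeros needs neither an identity term nor a bound on the variation of its parameters.

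**MSC:** 47H06; 47H09; 47H10; 47J25

**Keywords:** accretive operators; firmly nonexpansive mappings; asymptotic regularity; convex combination of resolvents; Meir-Keeler contraction

## 1 Introduction

Let $E$ be a real Banach space. An operator $A:E\to2^E$, with domain $D(A)$ and range $R(A)$, is accretive if
$$\|x-y\|\le\|x-y+r(u-v)\|$$
whenever $u\in Ax$, $v\in Ay$ and $r>0$. It is $m$-accretive if also $R(I+A)=E$. Its resolvent is $J^A=(I+A)^{-1}$, and the proximal point algorithm looks for a zero of $A$ by iterating $J^A$.

To find a common zero of $A_1,\dots,A_N$, Zegeye and Shahzad [1] replaced $J^A$ by the convex combination
$$S=a_0I+a_1J^{A_1}+\cdots+a_NJ^{A_N}.\tag{1.1}$$
Kim and Tuyen [2] used this mapping in the viscosity scheme
$$z_0\in C,\qquad z_{n+1}=S\bigl(\alpha_n\phi z_n+(1-\alpha_n)z_n\bigr),\tag{1.2}$$
and obtained the following result.

**Theorem 1.1** [2] *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be closed and convex with the fixed point property for nonexpansive mappings. Let $A_1,\dots,A_N$ be accretive operators with a common zero and with $\overline{D(A_i)}\subset C\subset\bigcap_{r>0}R(I+rA_i)$. Let $a_0,\dots,a_N>0$, let $\phi$ be a Meir-Keeler contraction on $C$, and let $\{\alpha_n\}\subset(0,1)$ satisfy*

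(C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$,

(C2) $\sum|\alpha_n-\alpha_{n-1}|<\infty$ *or* $|\alpha_n-\alpha_{n-1}|/\alpha_n\to0$.

*Then* (1.2) *converges strongly to a common zero.*

A basic step in such theorems is asymptotic regularity, the convergence to zero of the difference of consecutive iterates. In [2] it comes from (C2). For the iterates of $S$ itself, two other sources are known.

The first is the term $a_0I$. If $a_0>0$, Ishikawa's theorem [3] applies, and the Baillon-Bruck estimate [4, 5] gives
$$\|S^{n+1}x-S^nx\|\le\sqrt{\frac{1-a_0}{\pi na_0}}\,\operatorname{diam}C.\tag{1.3}$$
Bravo and Cominetti [6] showed that the constant $1/\sqrt\pi$ is optimal for averaged nonexpansive mappings. The bound is lost as $a_0\to0$.

The second is the geometry of the space. In a uniformly convex space, products and convex combinations of resolvents with a common fixed point are asymptotically regular [7, 8]. See [9] for linear projections, [10] for Hilbert spaces, where $S$ is again a resolvent, and [11] for CAT(0) spaces.

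A single resolvent needs neither source. This follows from a theorem of Reich and Shafrir, for which Nicolae [13] obtained a rate exponential in $1/\varepsilon$.

**Theorem 1.2** [12] *If $T$ is a firmly nonexpansive self-mapping of a subset of a Banach space, then $\lim\|T^{n+1}x-T^nx\|=\lim\|T^nx\|/n$ for every $x$ in that subset.*

For products this fails, even for two linear projections in $\ell_\infty^2$ [9]. So one may ask what happens to (1.1) when $a_0=0$ and $N\ge2$. Do the resolvents alone make $S$ asymptotically regular in every Banach space, and at what rate?

In this paper we extend Theorem 1.2 to convex combinations on convex sets (Theorem 3.3). We find the worst case over all Banach spaces exactly, for every $n$ and all weights (Theorem 3.4). It is governed by $\sum a_i^2$, so that with equal weights the number of steps needed grows in proportion to $N$. We then classify the convex combinations of products of resolvents whose bounded orbits are always asymptotically regular (Theorem 3.8). For instance, $\frac12(J^{A_1}J^{A_2}+J^{A_2}J^{A_1})$ and $\frac12((J^{A_1})^2+(J^{A_2})^2)$ are not among them. Finally, we remove both (C2) and the requirement $a_0>0$ from Theorem 1.1.

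Our use of recursive bounds, and their realization in $\ell_\infty$ through a four-point inequality, follows the method developed for Krasnosel'skiĭ-Mann iterations in [4–6]. Here the recursion is a coupled system with one component for each resolvent, and the extremal mappings must be firmly nonexpansive.

## 2 Preliminaries

We write $F(T)$ for the fixed point set of $T$, and $\ell_\infty^k$ for $\mathbb R^k$ with the maximum norm. A mapping $T:C\to E$ is firmly nonexpansive if any two pairs $(x,y)$, $(x',y')$ in its graph satisfy
$$\|y-y'\|\le\|\lambda(x-x')+(1-\lambda)(y-y')\|,\qquad 0<\lambda\le1.\tag{2.1}$$
The right side is convex in $\lambda$ and equals the left side at $\lambda=0$. Hence, if the inequality holds for one $\lambda>0$, it holds for all larger $\lambda$.

Comparing the definitions gives the usual correspondence with accretive operators [7]. If $A$ is accretive and $D(A)\subset C\subset R(I+A)$, then $J^A:C\to C$ is firmly nonexpansive and $F(J^A)=A^{-1}0$. Conversely, a firmly nonexpansive $T:E\to E$ is the resolvent of the $m$-accretive operator $T^{-1}-I$.

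In $\ell_\infty^k$, condition (2.1) holds whenever
$$\text{some coordinate of }y-y'\text{ equals }\|y-y'\|,\text{ and the same coordinate of }x-x'\text{ is at least }\|y-y'\|.\tag{2.2}$$

The next lemma is an extension result of the kind studied by Reich [14]. We include its proof.

**Lemma 2.1** *Let $G\subset\ell_\infty^k\times\ell_\infty^k$ be a nonempty finite set, any two elements of which satisfy* (2.1). *Then $G$ lies in the graph of a firmly nonexpansive mapping $T:\ell_\infty^k\to\ell_\infty^k$.*

*Proof* Fix $\lambda\in(0,1)$. The assignment $\lambda x+(1-\lambda)y\mapsto y$, for $(x,y)\in G$, is well defined and nonexpansive. Extending and truncating each coordinate, we obtain a nonexpansive extension $V_\lambda$ to $\ell_\infty^k$, bounded by a constant independent of $\lambda$. By the contraction principle, the equation
$$T_\lambda x=V_\lambda\bigl(\lambda x+(1-\lambda)T_\lambda x\bigr)$$
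defines a mapping $T_\lambda$, and its graph contains $G$. This mapping satisfies (2.1) with the parameter $\lambda$, hence with all parameters in $[\lambda,1]$. In particular, it is nonexpansive. By the Arzelà-Ascoli theorem, $T_\lambda$ converges locally uniformly along a sequence $\lambda\to0$. The limit has the required properties. □

**Lemma 2.2** [15, Section XIII.5] *If $\{b_n\}$ is nonnegative and nonincreasing, $c>0$, and $\sum b_nz^n\sim c(1-z)^{-1/2}$ as $z\uparrow1$, then $b_n\sim c(\pi n)^{-1/2}$.*

A mapping $\phi:C\to C$ is a Meir-Keeler contraction if to each $\varepsilon>0$ there corresponds $\delta>0$ with $\|\phi x-\phi y\|<\varepsilon$ whenever $\|x-y\|<\varepsilon+\delta$. Such a mapping is nonexpansive, and it has a unique fixed point if $C$ is nonempty and closed [16].

**Lemma 2.3** [17] *Let $\phi$ be a Meir-Keeler contraction on a convex set $C$, and let $\varepsilon>0$. There is $r\in(0,1)$ such that $\|\phi x-\phi y\|\le r\|x-y\|$ when $\|x-y\|\ge\varepsilon$. Consequently,*
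$$\|\phi x-\phi y\|\le r\|x-y\|+(1-r)\varepsilon,\qquad x,y\in C.$$

**Lemma 2.4** ([18], [2, Propositions 3.1 and 3.3]) *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm and normalized duality mapping $j$. Let $S$ be a nonexpansive self-mapping of a closed convex set $C$ with $F(S)\ne\emptyset$. Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $F(S)$, and*
$$\limsup_{n\to\infty}\langle u-Qu,j(w_n-Qu)\rangle\le0$$
*for every $u\in C$ and every bounded sequence $\{w_n\}\subset C$ with $w_n-Sw_n\to0$.*

The fixed point property assumed in [2] serves only to find a fixed point of $S$ in a nonempty closed convex invariant set. Under the present hypotheses, the point of that set nearest to a given fixed point is one.

## 3 Main results

Fix weights $a_1,\dots,a_N>0$ with sum one, and put $\sigma=\sum a_i^2$. Define numbers $d^i_{m,n}$, for $0\le m\le n$, by $d^i_{n,n}=0$, by $d^i_{0,n}=1$ for $n\ge1$, and by
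$$(1+a_i)\,d^i_{m,n}=a_i\bigl(d^i_{m,n-1}+d^i_{m-1,n}\bigr)+\sum_{j\ne i}a_jd^j_{m-1,n-1},\qquad1\le m<n.\tag{3.1}$$
Put $d^i_{n,m}=d^i_{m,n}$ and
$$\rho^i_n=d^i_{n,n+1},\qquad\rho_n=\sum_ia_i\rho_n^i.$$
For example, $\rho_0=1$ and $\rho_1=\sum a_i/(1+a_i)$.

Call an array indexed by $i$ and by $k\le m\le n$ *harmonic* if it satisfies (3.1) for $k<m<n$. The coefficients on the right of (3.1) are nonnegative with sum $1+a_i$. Thus the constant arrays and the array $n-m$ are harmonic. Induction on $m+n$ gives a minimum principle: a harmonic array that is nonnegative for $m=k$ and for $m=n$ is nonnegative everywhere.

**Proposition 3.1** *For each $i$, the following hold.*

(i) *$0\le d^i_{m,n}\le1$. For $m\le n$, $d^i_{m,n}$ is nondecreasing in $n$ and nonincreasing in $m$.*

(ii) *$d^i_{m,n-1}+d^i_{m-1,n}\le d^i_{m,n}+d^i_{m-1,n-1}$ for $1\le m<n$.*

(iii) *$d^i$ satisfies the triangle inequality.*

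(iv) *$\rho_{n-1}/2\le\rho^i_n\le\rho_{n-1}$ for $n\ge1$. In particular, $\{\rho_n\}$ is nonincreasing.*

*Proof* For (i), apply the minimum principle in turn to $d^i_{m,n}$, to $1-d^i_{m,n}$ and to $d^i_{m,n+1}-d^i_{m,n}$ with $k=0$, and to $d^i_{m-1,n}-d^i_{m,n}$ with $k=1$.

For (ii), let $\tilde d^i_{m,n}=\operatorname{sgn}(n-m)\,d^i_{m,n}$. This antisymmetric array satisfies (3.1) for all $m,n\ge1$, both sides being zero on the diagonal. Hence
$$\Delta^i_{m,n}=\tilde d^i_{m,n}+\tilde d^i_{m-1,n-1}-\tilde d^i_{m,n-1}-\tilde d^i_{m-1,n}$$
is harmonic with $k=1$, and it vanishes for $m=n$. We can rewrite (3.1) as
$$a_i\Delta^i_{m,n}=\sum_ja_jd^j_{m-1,n-1}-d^i_{m,n},\qquad 1\le m<n.\tag{3.2}$$
For $m=1$ the right side is $1-d^i_{1,n}\ge0$. So $\Delta^i_{m,n}\ge0$ for $1\le m<n$, which is (ii).

For $k\le l\le m$, summing $\Delta^i_{s,t}$ over $k<s\le l<t\le m$ gives $d^i_{k,l}+d^i_{l,m}-d^i_{k,m}\ge0$. The other two triangle inequalities for these three indices follow from (i).

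Finally, (3.2) gives $\rho^i_n\le\rho_{n-1}$, while (3.1) and (i) give
$$(1+a_i)\rho^i_n=\rho_{n-1}+a_i\bigl(d^i_{n-1,n+1}-d^i_{n-1,n}\bigr)\ge\rho_{n-1}.\qquad\square$$

**Proposition 3.2** *For $n\ge1$,*
$$\sum_{i=1}^Na_i^2\sum_{k=0}^{n-1}\rho^i_k\rho^i_{n-k}=1-\rho_n.\tag{3.3}$$
*Moreover,*
$$\frac1{8\sqrt{4+n\sigma}}\le\rho_n\le\frac2{\sqrt{4+n\sigma}},\tag{3.4}$$
*and, for fixed weights, $\rho_n\sim(\pi n\sigma)^{-1/2}$ as $n\to\infty$.*

*Proof* Fix $z\in(0,1)$. For integers $g\ge0$, define $X_g\in[0,1]^N$ by
$$X^i_g=(1-z)\sum_{m\ge1}(1-d^i_{m,m+g})z^{m-1}.$$
Then $X_0=\mathbf 1=(1,\dots,1)$. Since $1-d$ is harmonic and $1-d^i_{0,n}=0$ for $n\ge1$, we have
$$(1+a_i)X^i_g=a_i(X^i_{g-1}+zX^i_{g+1})+z\sum_{j\ne i}a_jX^j_g,\qquad g\ge1.$$
Introduce on $\mathbb R^N$ the symmetric bilinear forms $[u,v]=\sum a_i^2u^iv^i$ and
$$B(u,v)=\sum a_iu^iv^i+(1+z)[u,v]-z\Bigl(\sum a_iu^i\Bigr)\Bigl(\sum a_iv^i\Bigr).$$
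Multiplying the preceding equation by $a_iv^i$ and summing, we get
$$B(X_g,v)=[X_{g-1}+zX_{g+1},v],\qquad g\ge1,\ v\in\mathbb R^N.\tag{3.5}$$
Put $\theta_g=[X_{g-1},X_{g+1}]-[X_g,X_g]$. By (3.5), the equality $B(X_g,X_{g+1})=B(X_{g+1},X_g)$ reads $\theta_g=z\theta_{g+1}$. As $\{\theta_g\}$ is bounded, $\theta_1=0$; that is, $[\mathbf1,X_2]=[X_1,X_1]$. Now (3.5) with $g=1$ and $v=\mathbf1$ becomes
$$[\mathbf1-X_1,\mathbf1-zX_1]=(1-z)\sum a_iX^i_1.$$
Let $\Phi_i=\sum_{n\ge0}\rho^i_nz^n$ and $\Phi=\sum a_i\Phi_i$. Then $1-zX^i_1=(1-z)\Phi_i$ and $z(1-X^i_1)=(1-z)(\Phi_i-1)$. Therefore
$$\sum_ia_i^2\,\Phi_i(\Phi_i-1)=\frac1{1-z}-\Phi.\tag{3.6}$$
Comparing coefficients proves (3.3).

By Proposition 3.1(iv), each $\rho^i_k$ in (3.3) is at least $\rho_n/2$. Hence $1\ge\rho_n+n\sigma\rho_n^2/4\ge\rho_n^2(1+n\sigma/4)$, which is the upper bound in (3.4).

Next use (3.3) with $2n+1$ in place of $n$. In each product, the factor with the larger index is at most $\rho_n$, so
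$$1-\rho_n\le1-\rho_{2n+1}\le\sigma\rho_n\Bigl(1+2\sum_{k=0}^{n-1}\rho_k\Bigr).$$
The upper bound and comparison with an integral give $\sum_{k<n}\rho_k\le1+4(\sqrt{4+n\sigma}-2)/\sigma$. Since $\sigma\le1$, it follows that $1\le8\rho_n\sqrt{4+n\sigma}$.

Lastly, Proposition 3.1(iv) gives $0\le a_i(\rho_{k-1}-\rho^i_k)\le\rho_{k-1}-\rho_k$. Thus $0\le1+z\Phi-\Phi_i\le1/a_i$. As $(1-z)\Phi\le1$, we have $\Phi_i=\Phi+O(1)$ when $z\uparrow1$. By (3.6), $\sigma\Phi^2+O(\Phi)=(1-z)^{-1}$. So $\Phi\sim(\sigma(1-z))^{-1/2}$, and Lemma 2.2 completes the proof. □

We now apply these numbers to the iterates.

**Theorem 3.3** *Let $C$ be a convex subset of a Banach space and let $T_1,\dots,T_N:C\to C$ be firmly nonexpansive. Put $S=\sum a_iT_i$ and $x_n=S^nx_0$, where $x_0\in C$.*

(i) *If $C$ is bounded, then $\|x_{n+1}-x_n\|\le\rho_n\operatorname{diam}C$.*

(ii) *If $p\in\bigcap F(T_i)$, then $\|x_{n+1}-x_n\|\le2\rho_n\|x_0-p\|$.*

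(iii) *In all cases,*
$$\lim_{n\to\infty}\|x_{n+1}-x_n\|=\lim_{n\to\infty}\frac{\|x_n\|}n=\inf_{u\in C}\|u-Su\|.$$

*In particular, every bounded orbit of $S$ is asymptotically regular.*

*Proof* Put $y^i_0=x_0$ and $y^i_n=T_ix_{n-1}$ for $n\ge1$. Then $x_n=\sum a_jy^j_n$ for all $n\ge0$. For $1\le m<n$, use (2.1) for $T_i$ with $\lambda=1/(1+a_i)$, and regroup the terms with index $i$:
$$\begin{aligned}(1+a_i)\|y^i_n-y^i_m\|&\le\|x_{n-1}-x_{m-1}+a_i(y^i_n-y^i_m)\|\\&\le a_i\|y^i_{n-1}-y^i_m\|+a_i\|y^i_n-y^i_{m-1}\|+\sum_{j\ne i}a_j\|y^j_{n-1}-y^j_{m-1}\|.\end{aligned}\tag{3.7}$$
Suppose that $\|y^i_n-x_0\|\le b+cn$ for all $i$ and all $n\ge1$. The array $b\,d^i_{m,n}+c(n-m)$ is harmonic. By (3.7) and induction on $m+n$, it dominates $\|y^i_n-y^i_m\|$. Consequently,
$$\|x_{n+1}-x_n\|\le b\rho_n+c.\tag{3.8}$$
Taking $c=0$, and $b=\operatorname{diam}C$ or $b=2\|x_0-p\|$, proves (i) and (ii).

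The sequence $\|x_n-x_0\|$ is subadditive, so $\ell=\lim\|x_n\|/n$ exists. For $u\in C$ we have $\|x_n-x_0\|\le2\|x_0-u\|+n\|u-Su\|$. Hence
$$\ell\le\inf_{u\in C}\|u-Su\|\le\|x_{n+1}-x_n\|.$$
Also $\|y^i_n-x_0\|\le\|x_{n-1}-x_0\|+\|T_ix_0-x_0\|$. So for each $c>\ell$ there is $b$ for which (3.8) holds. Since $\rho_n\to0$, (iii) follows. □

The bounds in (i) and (ii) are attained.

**Theorem 3.4** *For any weights $a_1,\dots,a_N$, there are $m$-accretive operators $A_1,\dots,A_N$ in $\ell_\infty$ with common zero $0$, and a point $x_0$ with $\|x_0\|=1/2$, such that $S=\sum a_iJ^{A_i}$ satisfies*
$$\|S^{n+1}x_0-S^nx_0\|=\rho_n\qquad\text{for all }n\ge0.$$
*For each single $n$, equality is attained in some $\ell_\infty^k$.*

*Proof* Fix $n$. Call a family $f=(f^j_k)$, with $1\le j\le N$ and $0\le k\le n+1$, *admissible* if its values lie in $[0,1]$, $f^j_0$ does not depend on $j$, and $|f^j_k-f^j_l|\le d^j_{k,l}$. Let $\Gamma$ consist of the following families:

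(a) $f^j_k=1$;

(b) $f^j_k=d^j_{n,k}$;

(c) for each $i$ and each $1\le m<l\le n+1$, with $\kappa=d^i_{m-1,l}-d^i_{m,l}\ge0$, the family
$$f^i_k=\min\{d^i_{m-1,k},\ \kappa+d^i_{m,k}\},\qquad f^j_k=d^j_{m-1,k}\quad(j\ne i).$$

All are admissible by Proposition 3.1(i) and (iii). Note that in (c) the common value of $f^j_0$ is $0$ if $m=1$, and $1$ otherwise.

In $\ell_\infty(\Gamma)$, put
$$y^j_k=(f^j_k)_{f\in\Gamma},\qquad x_k=\sum_ja_jy^j_k,\qquad p=(\tfrac12,\dots,\tfrac12).$$
Then $\|y^j_k-y^j_l\|\le d^j_{k,l}$, and all the points $x_k$, $y^j_k$ are at distance $1/2$ from $p$. Let $G_i$ consist of $(p,p)$ and the pairs $(x_{k-1},y^i_k)$, $1\le k\le n+1$. We check (2.2) for any two elements of $G_i$.

For $(x_{k-1},y^i_k)$ and $(p,p)$, use the coordinate (a). For $(x_{l-1},y^i_l)$ and $(x_{m-1},y^i_m)$ with $m<l$, use the coordinate (c) belonging to $(i,m,l)$. There
$$f^i_{m-1}=0,\qquad f^i_m=\kappa,\qquad f^i_{l-1}=\kappa+d^i_{m,l-1},\qquad f^i_l=d^i_{m-1,l}.$$
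The second equality follows from the triangle inequality, and the third from Proposition 3.1(ii). This coordinate of $y^i_l-y^i_m$ is therefore $d^i_{m,l}$, and so equals the norm of that vector. The same coordinate of $x_{l-1}-x_{m-1}$ is
$$a_i\bigl(d^i_{m-1,l}-d^i_{m,l}+d^i_{m,l-1}\bigr)+\sum_{j\ne i}a_jd^j_{m-1,l-1},$$
which equals $d^i_{m,l}$ by (3.1). Thus (2.2) holds.

Lemma 2.1 now provides firmly nonexpansive mappings $T_i$ whose graphs contain $G_i$. They fix $p$, and $S=\sum a_iT_i$ maps $x_{k-1}$ to $x_k$ for $1\le k\le n+1$. The coordinate (b) of $x_{n+1}-x_n$ is $\rho_n$. By Theorem 3.3(ii), $\|x_{n+1}-x_n\|=\rho_n$. Translate so that $p=0$.

Finally, form the $\ell_\infty$-sum of these examples over all $n$. The resulting space is $\ell_\infty$, and the mappings acting componentwise fix $0$ and satisfy (2.1). The $n$th component shows that $\|S^{n+1}x_0-S^nx_0\|\ge\rho_n$, and Theorem 3.3(ii) gives the reverse inequality. Take $A_i=T_i^{-1}-I$. □

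The ball of radius $1/2$ is invariant under each $T_i$, so the same example gives equality in Theorem 3.3(i).

**Remark 3.5** For equal weights, (3.6) is a quadratic equation, with solution
$$\sum_{n\ge0}\rho_nz^n=\frac12\Bigl(\sqrt{(N-1)^2+\frac{4N}{1-z}}-(N-1)\Bigr).$$
In this case (3.1) is the recursion of [5, Proposition 6] with constant parameter $N/(N+1)$, and $\rho_n\sim\sqrt{N/(\pi n)}$. For $N=1$ we have $\rho_1=1/2$, whereas $\rho_1>1/2$ for any weights with $N\ge2$. Hence for $N\ge2$ the mapping $S$ of Theorem 3.4 is not the resolvent of an accretive operator.

Theorem 3.3 also covers (1.1) with $a_0>0$, since $I$ is firmly nonexpansive. We do not claim optimality when one of the mappings is required to be $I$. In that case (1.3) may be better.

**Remark 3.6** Theorem 3.3(ii) cannot be improved even within the class of spaces $\ell_q^k$, $1<q<\infty$, all of which are allowed in Theorem 1.1. Take a finite-dimensional example from Theorem 3.4, with $p=0$, and for each $i$ let $V_\lambda$ and $T_\lambda$ be as in the proof of Lemma 2.1. The mapping $k^{-1/q}V_\lambda$ is nonexpansive in $\ell_q^k$. So $\frac{1-\lambda}\lambda(I-k^{-1/q}V_\lambda)$ is $m$-accretive there and vanishes at $0$. Its resolvent at $x$ is the solution $u$ of
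$$u=\lambda x+(1-\lambda)k^{-1/q}V_\lambda u.$$
As $q\to\infty$, this resolvent tends uniformly to $\lambda I+(1-\lambda)T_\lambda$. The latter tends locally uniformly to $T_i$ along a sequence $\lambda\to0$. Hence $\|x_{n+1}-x_n\|_q/\|x_0\|_q$ comes arbitrarily close to $2\rho_n$.

We turn to products. For a word $w=i_1\cdots i_k$ in the letters $1,\dots,N$, put $T_w=T_{i_1}\cdots T_{i_k}$, with $T_\emptyset=I$ for the empty word. Given a nonempty finite set $W$ of words and weights $c_w>0$ with sum one, put
$$S_W=\sum_{w\in W}c_wT_w.$$
A nonempty word is primitive if it is not a power of a shorter word. Each nonempty word is a power of exactly one primitive word, its root. If $uuu\cdots=www\cdots$, then $u$ and $w$ have the same root [19].

**Proposition 3.7** *Let all words in $W$ have length at least two. Suppose either that they are not all powers of one word, or that $W$ consists of a single primitive word. Then, for each $L\ge2$, there are firmly nonexpansive self-mappings $T_i$ of some $\ell_\infty^k$ with $T_i0=0$, and distinct points $x_r$, $r\in\mathbb Z/L\mathbb Z$, such that $S_Wx_r=x_{r+1}$.*

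*Proof* Let $\Omega$ be the set of nonempty suffixes of words in $W$, including these words themselves. Let $\omega$ be the random infinite word obtained by concatenating independent words with distribution $(c_w)$. For a finite word $v$ and $0<\varepsilon<1$, put
$$\xi_v=\sum_{t\ge1}\varepsilon^{t-1}\,\mathbb E\,e_{(v\omega)_t}\in\ell_\infty^N,$$
where $(v\omega)_t$ is the $t$th letter of $v\omega$ and $e_1,\dots,e_N$ are the unit vectors. Then
$$\xi_{iv}=e_i+\varepsilon\xi_v,\qquad\xi_\emptyset=\sum_{w\in W}c_w\xi_w.\tag{3.9}$$

We claim that the power series $\xi_v$, $v\in\Omega$, are distinct. Suppose that $\xi_v=\xi_{v'}$ identically, where $v\ne v'$ and $|v|\le|v'|$. Comparing coefficients, we find $v'=vu$ with $u$ nonempty, and $(\omega)_t$ has the same distribution as $(u\omega)_t$ for each $t$. By induction on $t$, $\omega=uuu\cdots$ almost surely. Hence $wuuu\cdots=uuu\cdots$ for every $w\in W$, and so every $w\in W$ has the same root as $u$. This contradicts the first alternative. It also contradicts the second, since then $0<|u|<|w|$ and $w$ is its own root.

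We may thus fix $\varepsilon$ so that the vectors $\xi_v$, $v\in\Omega$, are distinct. Choose $\eta>0$ with $2\eta$ less than all their mutual distances, and choose $H$ greater than $\eta$ and all their norms. Let $\Gamma$ be the set of all functions $f:\Omega\times\mathbb Z/L\mathbb Z\to\{-1,1\}$. In $\mathbb R^N\times\mathbb R^\Gamma\times\mathbb R$ with the maximum norm, put
$$y_{v,r}=\bigl(\xi_v,\ (\eta f(v,r))_{f\in\Gamma},\ H\bigr)\quad(v\in\Omega),\qquad y_{\emptyset,r}=x_r=\sum_{w\in W}c_wy_{w,r-1}.$$
By (3.9), the first block of $x_r$ is $\xi_\emptyset$. The coordinates $f$ that depend only on the second variable show that the $x_r$ are distinct.

Let $G_i$ consist of $(0,0)$ and all pairs $(y_{v,r},y_{iv,r})$ with $iv\in\Omega$. The last coordinate gives (2.2) for any such pair and $(0,0)$. For two pairs with indices $(v,r)$ and $(v',r')$, there are two cases.

Case 1. Let $v\ne v'$. The norm of $y_{iv,r}-y_{iv',r'}$ is attained in its first block, which is $\varepsilon(\xi_v-\xi_{v'})$. The first block of $y_{v,r}-y_{v',r'}$ is $\xi_v-\xi_{v'}$. So (2.1) holds.

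Case 2. Let $v=v'$ and $r\ne r'$. Then $\|y_{iv,r}-y_{iv,r'}\|\le2\eta$. Put $P_r=\{(iv,r),(v,r)\}$ if $v$ is nonempty, and $P_r=\{(i,r)\}\cup(W\times\{r-1\})$ if $v$ is empty. Since $i\notin W$, the sets $P_r$ and $P_{r'}$ are disjoint. Take $f$ equal to $1$ on $P_r$ and to $-1$ on $P_{r'}$. Both $y_{iv,r}-y_{iv,r'}$ and $y_{v,r}-y_{v,r'}$ have coordinate $2\eta$ at $f$. So (2.2) holds.

Extend each $G_i$ by Lemma 2.1. Then $T_wx_r=y_{w,r}$ for $w\in W$, and $S_Wx_r=x_{r+1}$. □

**Theorem 3.8** *For $W$ and $(c_w)$ as above, the following are equivalent.*

(a) *For all firmly nonexpansive self-mappings $T_i$ of a convex subset of any Banach space, every bounded orbit of $S_W$ is asymptotically regular.*

(b) *If the $T_i$ are resolvents of $m$-accretive operators with a common zero in a finite-dimensional normed space, then $S_W$ has no nonconstant periodic orbit.*

(c) *At least one of the following holds:*

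- (i) *$W$ contains a word of length at most one;*
- (ii) *all words in $W$ are powers of one letter;*
- (iii) *$W=\{u^k:k\in K\}$ for a nonempty word $u$ and a set $K$ of positive integers whose differences have greatest common divisor one.*

*Proof* Clearly (a) implies (b).

Suppose that (c) fails, so that all words have length at least two. If they are not all powers of one word, Proposition 3.7 shows that (b) fails. Otherwise $W=\{u^k:k\in K\}$ with $u$ primitive and $|u|\ge2$. Fix $k_0\in K$. Let $L$ be the greatest common divisor of the differences of $K$, or let $L=k_0+1$ if $K=\{k_0\}$. All elements of $K$ are congruent to $k_0$ modulo $L$. Also $L\nmid k_0$, for otherwise (iii) would hold with $u^L$ in place of $u$. Proposition 3.7, applied to $\{u\}$, gives distinct points $x_r$, $r\in\mathbb Z/L\mathbb Z$, with $T_ux_r=x_{r+1}$. Then $S_Wx_r=x_{r+k_0}\ne x_r$, and again (b) fails.

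Now assume (c), and let $\{x_n\}$ be a bounded orbit. By nonexpansiveness, $\delta(g)=\lim_n\|x_{n+g}-x_n\|$ exists for each integer $g\ge0$. The function $\delta$ is bounded and $\delta(0)=0$. We must show that $\delta(1)=0$.

Case 1. Let (i) hold. Write $S_W=cT+(1-c)V$, where $0<c\le1$, $T$ is firmly nonexpansive and $V$ is nonexpansive. Put $y_n=Tx_{n-1}$. From
$$\|x_{n+g}-x_n\|-(1-c)\|x_{n+g-1}-x_{n-1}\|\le c\|y_{n+g}-y_n\|\le c\|x_{n+g-1}-x_{n-1}\|$$
we get $\|y_{n+g}-y_n\|\to\delta(g)$. The inequality (3.7) for $T$ uses the firm nonexpansiveness of $T$ alone. In the limit it gives
$$(1+c)\delta(g)\le c\,\delta(g-1)+c\,\delta(g+1)+(1-c)\delta(g),\qquad g\ge1.$$
Thus $\delta$ is convex and $\delta(g)\ge g\delta(1)$. Boundedness forces $\delta(1)=0$.

Case 2. Let (ii) or (iii) hold, with $\emptyset\notin W$. Write $S_W=\sum_{k\in K}c_kU^k$, where $U$ is nonexpansive, and firmly so under (ii). For $0\le s,t\le\max K$ and $g\in\mathbb Z$, put
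$$h(s,t,g)=\limsup_{n\to\infty}\|U^sx_{n+g}-U^tx_n\|.$$
This function is bounded, and $h(0,0,g)=\delta(|g|)$. Define a Markov chain on the triples $(s,t,g)$ as follows. With $k,k'$ drawn independently from $(c_k)$ at each step, and with $s,t\ge1$, let
$$(0,0,g)\to(k,k',g),\qquad(0,t,g)\to(k,t,g-1),\qquad(s,0,g)\to(s,k',g+1).$$
Under (iii), a state $(s,t,g)$ with $s,t\ge1$ moves to $(s-1,t-1,g)$. Under (ii), it moves to one of $(s-1,t-1,g)$, $(s-1,t,g)$, $(s,t-1,g)$, each with probability $1/3$.

The value of $h$ at any state is at most its expected value after one step. For the displayed moves this follows from $x_n=\sum c_kU^kx_{n-1}$ and convexity of the norm. For the other moves it follows from nonexpansiveness and, under (ii), from
$$2\|Ux-Uy\|\le\|x-Uy\|+\|Ux-y\|,$$
a consequence of (2.1) with $\lambda=1/2$. So $h$ is a bounded submartingale along the chain.

We check that $(s,t)=(0,0)$ can be reached from every state, and that $(0,0,g-1)$ can be reached from $(0,0,g)$. Under (ii), one can make $s$ and $t$ positive, then equal, and then lower them together. For the second assertion, use
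$$(0,0,g)\to(k,k,g)\to\cdots\to(0,k,g)\to(k,k,g-1)\to\cdots\to(0,0,g-1).$$
Under (iii), $s$ and $t$ are counters that run down at the same speed and are reloaded from $K$ at zero. Each reload of the first lowers $g$ by one, and each reload of the second raises it by one. Since $\gcd K=1$, the reloads can be chosen so that the counters vanish together. By the hypothesis on differences, there are integers $\nu_k$ with $\sum\nu_kk=0$ and $\sum\nu_k=1$. Load the first counter $\nu_k$ times with each $k$ for which $\nu_k>0$, and the second $-\nu_k$ times with each $k$ for which $\nu_k<0$. This leads from $(0,0,g)$ to $(0,0,g-1)$.

The pair $(s,t)$ is itself a finite Markov chain, so its return time to $(0,0)$ has finite mean. The values of $g$ at successive returns form a random walk on $\mathbb Z$ with integrable steps. This walk is symmetric, because the rules are invariant under $(s,t,g)\mapsto(t,s,-g)$. Hence it is recurrent [20], and by the preceding paragraph it is irreducible. So the chain started at $(0,0,1)$ reaches $(0,0,0)$ almost surely. Optional stopping gives $\delta(1)\le\delta(0)=0$. □

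**Remark 3.9** The classification does not depend on the positive weights $c_w$. In particular, neither $\frac12(T_1T_2+T_2T_1)$ nor $\frac12(T_1^2+T_2^2)$ has property (a). Alternative (iii) uses only the nonexpansiveness of $T_u$. Polynomials in one nonexpansive mapping were studied by Kirk [21] in uniformly convex spaces.

## 4 Applications

We first return to the viscosity scheme (1.2).

**Theorem 4.1** *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be closed and convex. Let $A_1,\dots,A_N$ be accretive operators with $D(A_i)\subset C\subset R(I+A_i)$ and $Z=\bigcap A_i^{-1}0\ne\emptyset$. Let $S$ be given by* (1.1), *where $a_0\ge0$, $a_1,\dots,a_N>0$ and $\sum_{i=0}^Na_i=1$. Let $\phi$ be a Meir-Keeler contraction on $C$, and let $\{\alpha_n\}\subset[0,1]$ satisfy* (C1). *Then* (1.2) *converges strongly to the unique point $x^*$ with $x^*=Q\phi x^*$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $Z$.*

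*Proof* The mapping $S$ is a convex combination of firmly nonexpansive self-mappings $T_i$ of $C$, one of which is $I$ if $a_0>0$. Let $\rho_k$ correspond to its positive weights. If $x\in F(S)$ and $p\in Z$, then
$$\|x-p\|\le\sum a_i\|T_ix-p\|\le\|x-p\|.$$
By strict convexity the points $T_ix$ coincide, and so they equal $x$. Thus $F(S)=Z$, and Lemma 2.4 provides $Q$. The mapping $Q\phi$ is a Meir-Keeler contraction, so $x^*$ exists and is unique.

Put $w_n=\alpha_n\phi z_n+(1-\alpha_n)z_n$. Fix $\varepsilon>0$, take $r$ from Lemma 2.3, and put $\beta_n=(1-r)\alpha_n$. Then
$$\|(1-\alpha_n)(z_n-x^*)+\alpha_n(\phi z_n-\phi x^*)\|\le(1-\beta_n)\|z_n-x^*\|+\beta_n\varepsilon.\tag{4.1}$$
Since $\|z_{n+1}-x^*\|\le\|w_n-x^*\|$, induction gives
$$\|z_n-x^*\|\le M:=\max\Bigl\{\|z_0-x^*\|,\ \varepsilon+\frac{\|\phi x^*-x^*\|}{1-r}\Bigr\}.$$
Hence $w_n-z_n\to0$ and $z_{n+1}-Sz_n\to0$. By nonexpansiveness, $z_{n+k}-S^kz_n\to0$ for each fixed $k$. Theorem 3.3(ii) now yields
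$$\limsup_{n\to\infty}\|z_n-Sz_n\|=\limsup_{n\to\infty}\|S^kz_n-S^{k+1}z_n\|\le2M\rho_k.$$
Letting $k\to\infty$, we obtain $z_n-Sz_n\to0$, and so $w_n-Sw_n\to0$. By Lemma 2.4, the numbers $\gamma_n=\langle\phi x^*-x^*,j(w_n-x^*)\rangle$ satisfy $\limsup\gamma_n\le0$.

From (4.1),
$$\|w_n-x^*\|^2\le\bigl[(1-\beta_n)\|z_n-x^*\|+\beta_n\varepsilon\bigr]\|w_n-x^*\|+\alpha_n\gamma_n.$$
Using $2st\le s^2+t^2$ and the convexity of the square, we deduce
$$\|z_{n+1}-x^*\|^2\le(1-\beta_n)\|z_n-x^*\|^2+\beta_n\Bigl(\varepsilon^2+\frac{2\gamma_n}{1-r}\Bigr).$$
As $\sum\beta_n=\infty$, it follows that $\limsup\|z_n-x^*\|^2\le\varepsilon^2$. Since $\varepsilon$ is arbitrary, $z_n\to x^*$. □

**Remark 4.2** For Halpern-type iterations, (C1) is known to suffice when an identity term is present [22, 23] or when the mapping is strongly nonexpansive [24]. Suzuki [17] transfers such results to Meir-Keeler contractions. What Theorem 4.1 adds is the case $a_0=0$ without uniform convexity.

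Our second application is linear.

**Theorem 4.3** *Let $P_1,\dots,P_N$ be linear projections of norm at most one on a Banach space $E$, and let $S=\sum a_iP_i$ be a convex combination with positive weights. Then $\|S^{n+1}-S^n\|\le2\rho_n$. If $E$ is reflexive, then $S^n$ converges strongly to a projection onto $F(S)$.*

*Proof* Since $P_ix=P_i(\lambda x+(1-\lambda)P_ix)$, each $P_i$ is firmly nonexpansive. Theorem 3.3(ii) with $p=0$ gives the estimate. If $E$ is reflexive, the mean ergodic theorem gives $E=F(S)\oplus\overline{(I-S)E}$. The operators $S^n$ fix the first summand, and by the estimate they tend strongly to zero on the second. □

The convergence in Theorem 4.3 was proved by Reich [8] for uniformly convex spaces. Badea and Lyubich [9], who also allow products, proved it for uniformly smooth spaces, and for reflexive spaces when each $P_i$ satisfies $\|P_i-rI\|\le1-r$ for some $r\in(0,1)$. For convex combinations without products, reflexivity alone is enough.

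## References

1. Zegeye, H, Shahzad, N: Strong convergence theorems for a common zero of a finite family of $m$-accretive mappings. Nonlinear Anal. **66**, 1161-1169 (2007)
2. Kim, JK, Tuyen, TM: Viscosity approximation method with Meir-Keeler contractions for common zero of accretive operators in Banach spaces. Fixed Point Theory Appl. **2015**, 9 (2015)
3. Ishikawa, S: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Am. Math. Soc. **59**, 65-71 (1976)
4. Baillon, JB, Bruck, RE: The rate of asymptotic regularity is $O(1/\sqrt n)$. Lect. Notes Pure Appl. Math. **178**, 51-81 (1996)
5. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757-772 (2014)
6. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163-188 (2018)
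7. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houst. J. Math. **3**, 459-470 (1977)
8. Reich, S: A limit theorem for projections. Linear Multilinear Algebra **13**, 281-290 (1983)
9. Badea, C, Lyubich, YI: Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces. Stud. Math. **201**, 21-35 (2010)
10. Bauschke, HH, Martín-Márquez, V, Moffat, SM, Wang, X: Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular. Fixed Point Theory Appl. **2012**, 53 (2012)
11. Sipoş, A: The asymptotic behaviour of convex combinations of firmly nonexpansive mappings. J. Convex Anal. **26**, 911-924 (2019)
12. Reich, S, Shafrir, I: The asymptotic behavior of firmly nonexpansive mappings. Proc. Am. Math. Soc. **101**, 246-250 (1987)
13. Nicolae, A: Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces. Nonlinear Anal. **87**, 102-115 (2013)
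14. Reich, S: Extension problems for accretive sets in Banach spaces. J. Funct. Anal. **26**, 378-395 (1977)
15. Feller, W: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley, New York (1971)
16. Meir, A, Keeler, E: A theorem on contraction mappings. J. Math. Anal. Appl. **28**, 326-329 (1969)
17. Suzuki, T: Moudafi's viscosity approximations with Meir-Keeler contractions. J. Math. Anal. Appl. **325**, 342-352 (2007)
18. Takahashi, W, Ueda, Y: On Reich's strong convergence theorems for resolvents of accretive operators. J. Math. Anal. Appl. **104**, 546-553 (1984)
19. Lothaire, M: Combinatorics on Words. Addison-Wesley, Reading (1983)
20. Spitzer, F: Principles of Random Walk, 2nd edn. Springer, New York (1976)
21. Kirk, WA: On successive approximations for nonexpansive mappings in Banach spaces. Glasg. Math. J. **12**, 6-9 (1971)
22. Chidume, CE, Chidume, CO: Iterative approximation of fixed points of nonexpansive mappings. J. Math. Anal. Appl. **318**, 288-295 (2006)
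23. Suzuki, T: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99-106 (2007)
24. Saejung, S: Halpern's iteration in Banach spaces. Nonlinear Anal. **73**, 3431-3439 (2010)
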